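```latex
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Grenander functionals, single index regression\\ and the convex hull of the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the truth is flat, the scaled squared error of a monotone estimator is $\log n$ plus a normal term with variance $3\log n$. Groeneboom and Pyke proved this for the Grenander estimator. We study what happens when the ordering is estimated as well. Let $T_n$ be the total squared error of least squares in the monotone single index model, with constant link, standard normal errors and fixed dimension $d\ge2$. Up to a $\chi^2_1$ term, $T_n$ is the likelihood ratio statistic for testing that the covariates have no effect. We show that its size depends on the convex hull of the design. Let $c(\gamma)\ge1$ solve $c-3c^{1/3}+2=2\gamma$. For every design, $\E T_n\le c(\lceil d/2\rceil)\log n+O(\sqrt{\log n})$, and the constant is attained if $d\not\equiv1\pmod 4$. For covariates sampled from any density, $T_n/\log n\to1$ in probability if and only if their convex hull has $n^{o_p(1)}$ vertices. For uniform covariates in a smooth convex body with positive curvature, the limit is $c((d-1)/(d+1))$. The excess $T_n-\log n$ is asymptotic to $\{6(d-1)\log n\log\log n\}^{1/2}$ for uniform covariates in a centrally symmetric polytope, and to $\{3(d-1)\log n\log\log n\}^{1/2}$ for normal covariates. In the normal case $T_n$, centered at a conditional quantile and rescaled, has a Gumbel limit.
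\end{abstract}

\noindent{\it AMS subject classifications:} Primary 62E20; secondary 62G08, 60D05.\\
{\it Keywords:} isotonic regression, single index model, likelihood ratio, convex hull, Sparre Andersen's theorem.

\section{Introduction}
\label{sec:intro}
The Grenander estimator and the isotonic regression estimator are both slopes of the concave majorant or convex minorant of a cumulative sum diagram. If the function being estimated is constant, they have about $\log n$ jumps \cite{SA}, and their integral functionals are asymptotically normal with mean and variance of that order. For the squared $L_2$-distance of the Grenander estimator to the uniform density this is due to Groeneboom and Pyke \cite{GP}. Groeneboom \cite{G19} obtained it for a class of analytic functionals, including the entropy, by applying Cauchy's formula to a Poisson representation. The regression version is classical, and follows from (\ref{mgf}) below.

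\begin{theorem}[Regression version of the Groeneboom--Pyke theorem]
\label{th:GP}
Let $T$ be the squared Euclidean length of the isotonic regression of $n$ independent standard normal variables. Then
\[
\frac{T-\log n}{\sqrt{3\log n}}\stackrel{\mathcal D}\longrightarrow N(0,1).
\]
\end{theorem}

Here the ordering of the observations is given. With more than one covariate it usually is not, and a standard model is the monotone single index model
\begin{equation}
\label{model}
Y_i=\psi(\alpha^Tx_i)+\e_i,\qquad i=1,\dots,n,
\end{equation}
in which the unit vector $\alpha\in\R^d$ and the nondecreasing link $\psi$ are unknown. {\it Throughout the paper, $d\ge2$ is fixed, the design points $x_i$ are distinct, and the $\e_i$ are independent standard normal variables, independent of the design.} Estimation in this model is studied in \cite{BDJ} and \cite{BGH}, among many other papers.

We consider the flat case $\psi\equiv\psi_0$. Let $(\hat\psi_n,\hat\alpha_n)$ minimize the residual sum of squares, and put
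\begin{equation}
\label{def_Tn}
T_n=\sum_{i=1}^n\bigl\{\hat\psi_n(\hat\alpha_n^Tx_i)-\psi_0\bigr\}^2.
\end{equation}
Then $\E T_n/n$ is the risk of the estimator. Twice the log likelihood ratio for testing that the link is constant equals $T_n-n\bar\e^{\,2}$, where $n\bar\e^{\,2}$ is $\chi^2_1$. So the results below also describe the null behavior of this test.

The index is identified only under the alternative, as in \cite{Davies}. For links in a finite-dimensional family, tube formulas apply \cite{JJ}. For convex cones there are general central limit theorems \cite{GNP,HSS}, but the set of mean vectors in (\ref{model}) is not convex. It is a union of at most $n^{2d}$ monotone cones. A union bound, as used for unimodal regression in \cite{Bellec,CL}, therefore shows that $T_n$ is of order $\log n$. That argument does not tell us whether estimating the index changes the leading term, or by how much.

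The answer is expressed by the following function. Let
\begin{equation}
\label{def_c}
I(x)=\tfrac12x-\tfrac32x^{1/3}+1,\quad x\ge1,\qquad\qquad c(\gamma)=I^{-1}(\gamma),\quad\gamma\ge0.
\end{equation}
We have $c(0)=1$, $c(1)=3\sqrt3$ and $c(2)=8$. Moreover, $c(\gamma)-1\sim\sqrt{6\gamma}$ as $\gamma\downarrow0$, and $c(\gamma)\sim2\gamma$ as $\gamma\to\infty$. Our first result concerns the worst design.

\begin{theorem}
\label{th:worst}
Taking the supremum over all designs of $n$ points in $\R^d$, we have
\[
\sup\E T_n\le c\bigl(\lceil d/2\rceil\bigr)\log n+O\bigl(\sqrt{\log n}\bigr).
\]
If $d\not\equiv1\pmod4$, then $\sup\E T_n/\log n\to c(\lceil d/2\rceil)$. If $d\equiv1\pmod 4$, the lower limit of this ratio is at least $c(\lfloor d/2\rfloor)$.
\end{theorem}

The exponent $\lceil d/2\rceil$ is that of the upper bound theorem for polytopes in $\R^{d+1}$. Next, let the design be a sample from a distribution $\mu$, and let $V_n$ be the number of vertices of its convex hull. We characterize the distributions for which estimating the index costs nothing to first order.

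\begin{theorem}
\label{th:criterion}
Let $\mu$ have a Lebesgue density. Then $T_n/\log n\to1$ in probability if and only if $\log V_n/\log n\to0$ in probability.
\end{theorem}

For the three classical models of random polytopes we determine the cost.

\begin{theorem}
\label{th:three}
The following limits hold in probability.
\begin{enumerate}
\item[(i)] Let $K$ be a convex body with $C^2$ boundary and everywhere positive curvature. Let $\mu$ be supported by $K$, with a density that is bounded away from $0$ and $\infty$ there. Then
\[
\frac{T_n}{\log n}\longrightarrow c\Bigl(\frac{d-1}{d+1}\Bigr)=8\cos^3\Bigl\{\frac13\arccos\Bigl(-\frac2{d+1}\Bigr)\Bigr\}.
\]
\item[(ii)] Let $\mu$ be supported by a centrally symmetric polytope, with a density that is bounded away from $0$ and $\infty$ there. Then
\[
\frac{T_n-\log n}{\sqrt{\log n\,\log\log n}}\longrightarrow\sqrt{6(d-1)}.
\]
\item[(iii)] Let $\mu$ be a nondegenerate normal distribution. Then
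\[
\frac{T_n-\log n}{\sqrt{\log n\,\log\log n}}\longrightarrow\sqrt{3(d-1)}.
\]
\end{enumerate}
\end{theorem}

For uniform and normal $\mu$, the orders of $\E V_n$ in these cases are $n^{(d-1)/(d+1)}$, $(\log n)^{d-1}$ and $(\log n)^{(d-1)/2}$, see \cite{BL,Raynaud}. So the three statements have the common form
\[
T_n-\log n\sim\Bigl\{c\Bigl(\frac{\log\E V_n}{\log n}\Bigr)-1\Bigr\}\log n.
\]
For normal covariates we also find the limit law that replaces Theorem \ref{th:GP}.

\begin{theorem}
\label{th:Gumbel}
Let $\mu$ be a nondegenerate normal distribution, and let $q_n$ be the $e^{-1}$-quantile of the conditional distribution of $T_n$, given the design. Then, for all $y\in\R$,
\[
\P\Biggl\{\sqrt{\frac{(d-1)\log\log n}{3\log n}}\,\bigl(T_n-q_n\bigr)\le y\Biggr\}\longrightarrow\exp\{-e^{-y}\}.
\]
\end{theorem}

We determine $q_n$ only to the precision of Theorem \ref{th:three}(iii).

\begin{example}
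Reject constancy of the link if twice the log likelihood ratio exceeds $c(\lceil d/2\rceil)\log n+(\log n)^{2/3}$. By Theorem \ref{th:worst} and (\ref{var_Tn}), the size of this test tends to zero uniformly over designs. The constant is $3\sqrt3$ for two covariates and $8$ for three or four. In these dimensions, any smaller constant gives a size tending to one along some sequence of designs.
\end{example}

\begin{example}
If the covariate vector has a density and independent coordinates, then $\E V_n=O((\log n)^{d-1})$ by \cite{BKST}, so $T_n\sim\log n$. This covers uniform covariates in a square. For uniform covariates in a disc, $T_n/\log n$ tends to $2.987\ldots$ instead.
\end{example}

The proofs start from the exact formulas for one ordering, which are collected in Section \ref{sec:one}. The term $\log n$ is a sum of contributions of the $k$ most extreme observations, with $k$ running through a geometric sequence. Two directions give nearly the same fit if, for each $k$, they have nearly the same $k$ extreme points. Section \ref{sec:upper} turns this into an upper bound and Section \ref{sec:lower} gives a converse. Theorem \ref{th:worst} is proved in Section \ref{sec:worst}. Section \ref{sec:Gauss} gives a version of Theorem \ref{th:GP} that holds jointly in all directions, and Section \ref{sec:random} treats random covariates.

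The form (\ref{c_dual}) of $c$ is the usual formula for the speed of a branching random walk \cite{Biggins}. Our lower bound combines the multiscale second moment method \cite{Kistler} with concentration, as in \cite{Frieze}. In the worst designs for $d\ge4$ the directions do not form a tree, and we deal with this by hypercontractivity.

\section{Sparre Andersen's result and a single ordering}
\label{sec:one}
We take $\psi_0=0$ and $n$ large, and write $L=\log n$ and $H_n=\sum_{j\le n}1/j$. The letter $C$ denotes constants that depend only on $d$, on parameters that are held fixed and, in Section \ref{sec:random}, on $\mu$. Until that section the design is deterministic. For the standard inequalities on Gaussian vectors we refer to \cite{LT}.

If the numbers $\alpha^Tx_i$ are distinct, they define an ordering $\pi$ of $\{1,\dots,n\}$. Let $\Pi$ be the set of these orderings. They correspond to the cells of an arrangement of $\binom n2$ hyperplanes, so $|\Pi|\le n^{2d}$. Let $A^+_\pi(k)$ and $A^-_\pi(k)$ be the sets of the $k$ highest and the $k$ lowest indices (all indices if $k\ge n$), and define
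\[
E_\pi(k)=A^+_\pi(k)\cup A^-_\pi(k),\qquad r_\pi(i)=\min\{k:i\in E_\pi(k)\}.
\]
Let $\theta_\pi=\theta_\pi(\e)$ be the projection of $\e$ on the cone of vectors that are monotone for $\pi$, and let $T(\pi)=\|\theta_\pi\|^2$. Ties can be broken by a small change of $\alpha$, so
\[
T_n=\max_{\pi\in\Pi}T(\pi).
\]
The map $\theta_\pi$ is $1$-Lipschitz and $\nabla T(\pi)=2\theta_\pi$. In particular, $\sqrt{T_n}$ is $1$-Lipschitz in $\e$.

Let $S^\pm_\pi(k)=\pm\sum_{i\in A^\pm_\pi(k)}\e_i$. The coordinates of $\pm\theta_\pi$ are the slopes of the least concave majorant of $S^\pm_\pi$. Hence $\sum_i(\pm\theta_{\pi,i}-a)_+$ equals $M_\pi^\pm(a)=\max_{0\le k\le n}\{S^\pm_\pi(k)-ak\}$, and
\begin{equation}
\label{layer}
T(\pi)=2\int_0^\infty\bigl\{M^+_\pi(a)+M^-_\pi(a)\bigr\}\,da.
\end{equation}
Finally, let $\Lambda(\lambda)=(1-2\lambda)^{-1/2}-1$ for $\lambda<\frac12$. Its Legendre transform on $[1,\infty)$ is $I$, so
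\begin{equation}
\label{c_dual}
c(\gamma)=\inf_{0<\lambda<1/2}\frac{\gamma+\Lambda(\lambda)}\lambda\,.
\end{equation}

\begin{lemma}
\label{lem:one}
For every ordering $\pi$ and $\lambda<\frac12$,
\begin{equation}
\label{mgf}
\E e^{\lambda T(\pi)}=\prod_{j=1}^n\Bigl(1+\frac{\Lambda(\lambda)}j\Bigr).
\end{equation}
In particular, $\E T(\pi)=H_n$ and $\sigma_n^2:=\Var T(\pi)=3H_n-\sum_{j\le n}j^{-2}$. Moreover, $\E\theta_{\pi,i}^2\le8/r_\pi(i)$.
\end{lemma}

\begin{proof}
Given that $\theta_\pi$ takes $l$ values, $T(\pi)$ is $\chi^2_l$, see \cite[Chapter 2]{RWD}. By Sparre Andersen's theorem, $\E\delta^l$ is the coefficient of $z^n$ in $(1-z)^{-\delta}$, see also \cite[Section 2]{G19}. Taking $\delta=(1-2\lambda)^{-1/2}$ gives (\ref{mgf}). The $k$th largest coordinate of $\theta_\pi$ lies between $-\max_{j\ge n-k+1}S^-_\pi(j)/j$ and $\max_{j\ge k}S^+_\pi(j)/j$. The last statement therefore follows from Doob's inequality for reverse martingales.
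\end{proof}

By Jensen's inequality, (\ref{c_dual}) and (\ref{mgf}), every nonempty $\Gamma\subset\Pi$ satisfies
\begin{equation}
\label{union}
\E\max_{\pi\in\Gamma}T(\pi)\le H_n\,c\bigl(H_n^{-1}\log|\Gamma|\bigr).
\end{equation}
Taking $\Gamma=\Pi$ and using the Gaussian Poincar\'e inequality, we get for every design
\begin{equation}
\label{var_Tn}
\Var T_n\le4\,\E T_n\le CL.
\end{equation}
We also need large deviations for a part of the integral (\ref{layer}).

\begin{lemma}
\label{lem:LDP}
Let $(W_r)_{r\ge0}$ be a standard normal random walk, and for $0<u<v\le1$ let
\[
U=2\int_u^v\max_{r\ge0}(W_r-ar)\,da,\qquad s=\log(v/u).
\]
Then $s^{-1}\log\P\{U\ge xs\}\to-I(x)$ as $s\to\infty$, locally uniformly in $x>1$.
\end{lemma}

\begin{proof}
The lengths and increments of the faces of the concave majorant of $W$ form a Poisson process on $\mathbb N\times(0,\infty)$ with intensity $m^{-1}\P\{W_m\in dy\}$. This is Theorem 9 of \cite{AP}; the Brownian case is due to Groeneboom \cite{G83}. A face with length $m$ and increment $z\sqrt m$ contributes $g_m(z)=(z-u\sqrt m)_+^2-(z-v\sqrt m)_+^2$ to $U$. So, with $Z$ standard normal,
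\[
\log\E e^{\lambda U}=\sum_{m\ge1}\frac1m\,\E\bigl\{e^{\lambda g_m(Z)}-1\bigr\}.
\]
For $z>0$ we have
\[
0\le g_m(z)\le\min\Bigl\{2zv\sqrt m,\frac{z^3}{u\sqrt m}\Bigr\},\qquad
0\le z^2-g_m(z)\le2zu\sqrt m+\frac{z^3}{v\sqrt m}\,.
\]
Fix $\lambda<\frac12$. By the first bound, the terms with $m\notin[v^{-2},u^{-2}]$ add up to $O(1)$. By the second, replacing $g_m(Z)$ by $Z_+^2$ in the other terms changes the sum by $O(1)$. Since $\E e^{\lambda Z_+^2}-1=\Lambda(\lambda)/2$, we obtain $\log\E e^{\lambda U}=s\Lambda(\lambda)+O(1)$. As $\Lambda$ is smooth and tends to infinity at $\frac12$, the G\"artner--Ellis theorem gives the result.
\end{proof}

\section{The upper bound}
\label{sec:upper}
For $D\ge1$, we call a set $\mathcal C\subset\Pi$ a {\it $D$-cluster} if
\[
\Bigl|\bigcup_{\pi\in\mathcal C}E_\pi(k)\Bigr|\le D(k+L),\qquad k\ge1.
\]
We show that a cluster can be replaced by $(DL)^C$ of its members. For two orderings $\pi,\pi'$ and $1\le2^j\le n/2$, define
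\[
\mathcal K_j=\bigl\{k:2^j\le\min(k,n-k)<2^{j+1}\bigr\},\qquad
\delta_j=2^{-j}\max_{k\in\mathcal K_j}\bigl|A^+_\pi(k)\setminus A^+_{\pi'}(k)\bigr|.
\]
Note that $\delta_j\le2$.

\begin{lemma}
\label{lem:net}
Let $\mathcal C$ be a $D$-cluster, $k_0\in\{1,L\}$, $D'=2DL/k_0$ and $0<\eta\le1$. There is a subset of $\mathcal C$ with at most $(CD'^2/\eta)^d$ elements that contains, for each $\pi\in\mathcal C$, an ordering $\pi'$ with
\[
\sum_{j:\,2^j\ge k_0}\delta_j^2\le\eta L.
\]
\end{lemma}

\begin{proof}
Let $\rho_i=\max\{k_0,\min_{\pi\in\mathcal C}r_\pi(i)\}$. Then $|\{i:\rho_i\le y\}|\le D'y$ for all $y>0$. Give the pair $(i,i')$ mass $\max(\rho_i,\rho_{i'})^{-2}$. The total mass is at most $2D'\sum_i1/\rho_i\le2D'^2H_n$.

The sets of pairs $\{(i,i'):\alpha^T(x_i-x_{i'})>0\}$ form a class of VC dimension at most $d$. By Haussler's theorem \cite{Haussler}, a subfamily of such a class that is $t$-separated in $L_1$ of a probability measure has at most $(C/t)^d$ members. So there is a subset of the stated size that contains, for each $\pi\in\mathcal C$, a $\pi'$ for which the pairs ordered differently by $\pi$ and $\pi'$ have mass at most $\eta L/6$.

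Let $2^j\ge k_0$, and let $k$ attain the maximum defining $\delta_j$. There are $4^j\delta_j^2$ pairs $(i,i')$ with $i\in A^+_\pi(k)\setminus A^+_{\pi'}(k)$ and $i'\in A^+_{\pi'}(k)\setminus A^+_\pi(k)$, and they are all ordered differently. Each of $i,i'$ is among the $k$ highest indices for one ordering and among the $n-k$ lowest for the other. Hence $\rho:=\max(\rho_i,\rho_{i'})\le2^{j+1}$. The result follows because $\sum_{j:2^{j+1}\ge\rho}4^{-j}\le6\rho^{-2}$.
\end{proof}

\begin{lemma}
\label{lem:cont}
Let $v_k=1_{A^+_{\pi'}(k)}-1_{A^+_\pi(k)}$ and $\xi_j=\max_{k\in\mathcal K_j}|\langle\e,v_k\rangle|$. Then
\begin{equation}
\label{cont1}
\bigl|\sqrt{T(\pi)}-\sqrt{T(\pi')}\bigr|\le C\sum_j2^{-j/2}\xi_j
\end{equation}
and
\begin{equation}
\label{cont2}
\Var\{T(\pi)-T(\pi')\}\le C\sum_j\delta_j^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g'$ be monotone for $\pi'$, and let $g$ consist of the same values, arranged monotonically for $\pi$. Then $g'-g=\sum_k\beta_kv_k$, where the $\beta_k\ge0$ are the successive differences of these values. The sum $B_j=\sum_{k\in\mathcal K_j}\beta_k$ telescopes, so it is bounded by a sum of at most four terms $|g'_i|$ with $r_{\pi'}(i)\ge2^j$.

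If $\|g'\|\le1$, monotonicity gives $|g'_i|\le r_{\pi'}(i)^{-1/2}$, so $B_j\le4\cdot2^{-j/2}$. Since $\sqrt{T(\pi')}$ is the supremum of $\langle\e,g'\rangle$ over such $g'$, we obtain (\ref{cont1}) by symmetry.

Now take $g'=\theta_{\pi'}$. By Lemma \ref{lem:one}, $\E B_j^2\le C2^{-j}$. The projection inequality $\|\e-g\|^2\ge\|\e-\theta_\pi\|^2+\|\theta_\pi-g\|^2$ and the equality $\|g\|=\|g'\|$ give
\[
\|\theta_\pi-g\|^2\le T(\pi)-T(\pi')+2\langle\e,g'-g\rangle.
\]
For $k\in\mathcal K_j$ we have $\|v_k\|^2\le2^{j+1}\delta_j$, and always $\|v_k-v_l\|^2\le2|k-l|$. Dudley's entropy bound and Gaussian concentration therefore give $(\E\xi_j^2)^{1/2}\le C2^{j/2}\delta_j^{1/4}$. Since $\E T(\pi)=\E T(\pi')$,
\[
\E\|\theta_\pi-g\|^2\le2\sum_j\E B_j\xi_j\le C\sum_j\delta_j^{1/4}.
\]
Also $|\langle v_k,v_l\rangle|\le2^{j+1}\delta_j$ for $k\in\mathcal K_j$ and all $l$, so
\[
\E\|g'-g\|^2\le C\sum_{j\le j'}2^{-(j+j')/2}\,2^j\delta_j\le C\sum_j\delta_j.
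\]
By the Poincar\'e inequality, the variance in (\ref{cont2}) is at most $4\,\E\|\theta_\pi-g'\|^2$, and (\ref{cont2}) follows.
\end{proof}

\begin{theorem}
\label{th:upper}
Suppose that $\Pi$ is covered by $N$ $D$-clusters. Then there is a set $\Gamma_0\subset\Pi$ with $|\Gamma_0|\le N(DL)^C$ that contains, for each $\pi\in\Pi$, a $\pi'$ with $\max_j\delta_j\le L^{-8}$. It satisfies $\E\{T_n-\max_{\Gamma_0}T(\pi)\}\le C$, and
\begin{equation}
\label{upper}
\E T_n\le H_n\,c\Bigl(\frac{\log N+C\log(DL)}{H_n}\Bigr)+C.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:net} to each cluster, with $k_0=1$ and $\eta=L^{-17}$. Let $\xi$ be the maximum of $|\langle\e,v_k\rangle|/\|v_k\|$ over all $\pi,\pi',k$ with $v_k\ne0$. There are at most $n^{4d+1}$ terms, so $\E\xi^2\le CL$. By (\ref{cont1}), $\sqrt{T_n}-\max_{\Gamma_0}\sqrt{T(\pi)}\le C\xi L^{-3}$. Multiplying by $2\sqrt{T_n}$ and using (\ref{var_Tn}) proves the second assertion. Then (\ref{upper}) follows from (\ref{union}).
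\end{proof}

\section{The lower bound}
\label{sec:lower}
In the designs of Section \ref{sec:worst}, the extreme points in a given direction consist of $p$ pieces that can be moved separately. The next lemma shows that the cost of a rare event can be divided equally over the pieces.

\begin{lemma}
\label{lem:trim}
Fix $p\ge1$. Let $Z^1,\dots,Z^p$ be independent standard normal vectors in $\R^m$, let $Z=p^{-1/2}\sum_iZ^i$, and suppose that $\P\{Z\in A\}=e^{-h}$ with $h\ge1$. There is an event $A'\subset\{Z\in A\}$, determined by $Z^1,\dots,Z^p$, such that $\P(A')\ge\frac12e^{-h}$ and, for all $B\subset\{1,\dots,p\}$,
\[
\P\bigl(A'\bigm|Z^i,\ i\notin B\bigr)\le\exp\bigl\{-|B|h/p+C\sqrt h\bigr\}\qquad\text{a.s.}
\]
The constant $C$ depends only on $p$.
\end{lemma}

\begin{proof}
Let $f=e^h1_{\{Z\in A\}}$, $f_B=\E(f\mid Z^i,\,i\notin B)$ and $\rho^2=1-|B|/p$. Nelson's hypercontractive inequality \cite{Nelson} gives $\|f_B\|_{1+t}\le\|f\|_{1+\rho^2t}\le e^{\rho^2ht}$ for $t>0$. Hence
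\[
\E\bigl(f_B^t\bigm|Z\in A\bigr)=\E f_B^{1+t}\le\exp\{\rho^2ht(1+t)\}.
\]
With $t=h^{-1/2}$, Markov's inequality yields $\P(\log f_B>\rho^2h+C\sqrt h\mid Z\in A)\le e^{1-C}$. Choose $C$ with $2^pe^{1-C}\le\frac12$, and obtain $A'$ by removing these $2^p$ events from $\{Z\in A\}$. The conditional probability in the lemma is zero on the event removed for $B$, and it is at most $e^{-h}f_B$ elsewhere.
\end{proof}

Fix $p\ge1$. A {\it strand} is one of the $2p$ pairs $s=(\sigma,i)$ with $\sigma\in\{+,-\}$ and $1\le i\le p$. Let $A^s_\pi(k)$ consist of the elements of $A^\sigma_\pi(k)$ whose rank, counted from the end $\sigma$, is congruent to $i$ modulo $p$. Define
\[
\kappa_s(\pi,\pi')=\min\bigl\{k:A^s_{\pi'}(k)\cap E_\pi(k)\ne\emptyset\bigr\}\le n.
\]

\begin{theorem}
\label{th:lower}
Fix $\gamma>0$ and $p\ge1$. Suppose that, for a sequence of designs, there are probability measures $\nu=\nu_n$ on $\Pi$ such that
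\begin{equation}
\label{energy}
\iint\prod_s\Bigl(\frac n{\kappa_s(\pi,\pi')}\Bigr)^{\gamma/(2p)}\,d\nu(\pi)\,d\nu(\pi')=n^{o(1)}.
\end{equation}
Then $\liminf\E T_n/L\ge c(\gamma)$.
\end{theorem}

\begin{proof}
Fix an integer $J\ge2$ and put $b=L/J$, $k_j=p\lceil e^{jb}\rceil$ and $a_j=e^{-jb/2}$. For $0\le j\le J-2$, the {\it block} $(\sigma,j)$ of an ordering $\pi$ is $A^\sigma_\pi(k_{j+1})\setminus A^\sigma_\pi(k_j)$. For large $n$, these $2(J-1)$ blocks are disjoint.

\medskip\noindent{\it The events.}
Consider one block and let $m_j=(k_{j+1}-k_j)/p$. For $r\le m_j$, let $Z^i_r$ be $\sigma$ times the error at rank $k_j+(r-1)p+i$ from the end $\sigma$. Put $Z=p^{-1/2}\sum_iZ^i$, $W_r=Z_1+\dots+Z_r$ and
\[
U^\sigma_j(\pi)=2\int_{La_{j+1}}^{a_j}\max_{0\le r\le m_j}(W_r-ar)\,da.
\]
If $W$ is continued to an infinite walk, then
\[
\P\Bigl\{\sup_{r\ge m_j}W_r/r\ge La_{j+1}\Bigr\}\le\exp\bigl\{-\tfrac12L^2a_{j+1}^2m_j\bigr\}\le e^{-L^2/3}.
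\]
So the restriction $r\le m_j$ can be ignored, and Lemma \ref{lem:LDP} gives
\begin{equation}
\label{block_LDP}
\P\bigl\{U^\sigma_j(\pi)\ge\tfrac12c(\gamma)b-y\bigr\}=\exp\bigl\{-\tfrac12\gamma b+o(L)\bigr\},\qquad 0\le y\le L^{2/3}.
\end{equation}
Apply Lemma \ref{lem:trim} to this event with $y=0$, using the same set for every $\pi$. Let $\mathcal A_\pi$ be the intersection of the resulting events over all blocks of $\pi$. Its probability $P_n=\exp\{-\gamma(J-1)b+o(L)\}$ does not depend on $\pi$.

\medskip\noindent{\it The second moment.}
Fix $\pi,\pi'$. For a strand $s=(\sigma,i)$, call the vector $Z^i$ of the block $(\sigma,j)$ of $\pi'$ {\it fresh} if $k_{j+1}<\kappa_s$. Let $F$ be the set of indices of all errors in fresh vectors. In strand $s$, the number of vectors that are not fresh is at most $b^{-1}\log(2pn/\kappa_s)$. So Lemma \ref{lem:trim} and the disjointness of the blocks give
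\begin{equation}
\label{conditional}
\P\bigl(\mathcal A_{\pi'}\bigm|\e_l,\ l\notin F\bigr)\le P_n\,e^{o(L)}\prod_s(n/\kappa_s)^{\gamma/(2p)}.
\end{equation}
Here and below the $o(L)$ terms are uniform in $\pi,\pi'$.

We claim that a block $(\sigma,j)$ of $\pi$ contains at most $2pk_j$ elements of $F$. Suppose that it contains an index from a fresh vector of strand $s$. This index lies in $A^s_{\pi'}(\kappa_s-1)\cap E_\pi(k_{j+1})$, so $k_{j+1}\ge\kappa_s$ by the definition of $\kappa_s$. All fresh vectors of that strand therefore come from blocks with number less than $j$, and together they have at most $k_j$ entries. This proves the claim.

Let $\tilde U^\sigma_j(\pi)$ be computed after the errors in $F$ are replaced by independent copies. By the claim, $W$ changes by a sum of independent centered normal steps with total variance at most $4k_j$. Since $a_j^2k_j\le2p$, we have $|\tilde U^\sigma_j(\pi)-U^\sigma_j(\pi)|\le L^{2/3}$ for all blocks, except on an event of probability $O(\exp\{-L^{4/3}/C\})$. The $\tilde U^\sigma_j(\pi)$ have the same joint law as the $U^\sigma_j(\pi)$ and do not involve $(\e_l)_{l\in F}$. From (\ref{block_LDP}) and (\ref{conditional}) we conclude that
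\[
\P(\mathcal A_\pi\cap\mathcal A_{\pi'})\le P_n^2\,e^{o(L)}\prod_s(n/\kappa_s)^{\gamma/(2p)}.
\]
Condition (\ref{energy}) and the Cauchy--Schwarz inequality for $\int1_{\mathcal A_\pi}\,d\nu(\pi)$ now give $\P(\bigcup_\pi\mathcal A_\pi)\ge e^{-o(L)}$.

\medskip\noindent{\it Conclusion.}
For each block,
\[
M^\sigma_\pi(a/\sqrt p)\ge\sqrt p\max_{r\le m_j}(W_r-ar)+S^\sigma_\pi(k_j)-ak_j/\sqrt p.
\]
The intervals $[La_{j+1},a_j]$ are disjoint, so (\ref{layer}) implies
\[
T(\pi)\ge\sum_{\sigma,j}\bigl\{U^\sigma_j(\pi)-2a_j|S^\sigma_\pi(k_j)|-2\bigr\}.
\]
Outside an event of probability $O(\exp\{-L^{4/3}/C\})$ we have $a_j|S^\sigma_\pi(k_j)|\le L^{2/3}$ for all $\pi,\sigma,j$. Hence $T_n\ge(1-1/J)c(\gamma)L-CL^{2/3}$ with probability at least $e^{-o(L)}$. On the other hand, $\P\{\sqrt{T_n}\ge\E\sqrt{T_n}+y\}\le e^{-y^2/2}$ for $y>0$. It follows that
\[
\sqrt{\E T_n}\ge\E\sqrt{T_n}\ge\sqrt{(1-1/J)c(\gamma)L}-o(\sqrt L).
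\]
Since $J$ is arbitrary, the theorem is proved.
\end{proof}

\section{The worst design}
\label{sec:worst}
A {\it range} of a finite set of points is its intersection with an open half-space. We use Matou\v sek's shallow cutting lemma in the following form, which is obtained from \cite{Matousek} by point-hyperplane duality. General position is not needed, since a small perturbation destroys no range.

\begin{theorem}[Shallow cutting lemma \cite{Matousek}]
\label{th:cutting}
Let $Q\subset\R^m$ be finite and $k\ge1$. There are at most $C(1+|Q|/k)^{\lfloor m/2\rfloor}$ subsets of $Q$, each of size at most $Ck$, such that every range of $Q$ with at most $k$ points is contained in one of them. The constant depends only on $m$.
\end{theorem}

We need to control both ends of the ordering, at all scales at once. The two ends are handled by the Cayley embedding, as in the count of faces of Minkowski sums \cite{KT}. A related count over all scales, for one end, is given in \cite{KRS}.

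\begin{proof}[Proof of Theorem \ref{th:worst}]
{\it Upper bound.} Let $Q_0\subset\R^{d+1}$ consist of the points $(x_i,0)$ and $(-x_i,1)$. Write $A^+_\pi(k)=\{i:\alpha^Tx_i>u\}$ and $A^-_\pi(k)=\{i:\alpha^Tx_i<v\}$. The half-space $\{(z,t):\alpha^Tz+(u+v)t>u\}$ cuts out of $Q_0$ the range
\[
R_\pi(k)=\{(x_i,0):i\in A^+_\pi(k)\}\cup\{(-x_i,1):i\in A^-_\pi(k)\},
\]
which has $2k$ points. Let $k_j=\lceil ne^{-j\sqrt L}\rceil$ for $0\le j\le J=\lceil\sqrt L\rceil$, so that $k_0=n$ and $k_J=1$.

To each $\pi$ we attach a chain $Q_0\supset Q_1\supset\dots\supset Q_J$ with $R_\pi(k_j)\subset Q_j$ and $|Q_j|\le Ck_j$. Given $Q_{j-1}$, the set $R_\pi(k_j)$ is a range of $Q_{j-1}$. So Theorem \ref{th:cutting} provides $Q_j$ from a list that depends only on $Q_{j-1}$ and $j$, and has at most $C(k_{j-1}/k_j)^{\lceil d/2\rceil}$ members. The number of chains is therefore at most $C^Jn^{\lceil d/2\rceil}$. Orderings with the same chain form a $D$-cluster with $D=Ce^{\sqrt L}$, because $k_{j-1}/k_j\le2e^{\sqrt L}$. Now (\ref{upper}) gives the upper bound.

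\medskip\noindent{\it Lower bound for $d=2p$.}
Let $m$ be the largest even integer with $pm\le n$. For $1\le i\le p$, define
\[
z_i(t)=\cos(2\pi t/m)\,e_{2i-1}+\sin(2\pi t/m)\,e_{2i}.
\]
The design consists of the points $z_i(l)$, $l\in\mathbb Z/m\mathbb Z$, which form regular polygons in $p$ orthogonal planes. The $O(1)$ remaining points are put in generic positions very near the origin. For $t\in(\mathbb Z/m\mathbb Z)^p$, take the direction of
\[
\alpha_t=\sum_{i=1}^p(1-i\eta)\,z_i(t_i+\tfrac14),
\]
where $\eta=\eta_n>0$ is sufficiently small. Let $\nu$ be the law of the induced ordering for uniform $t$.

We have $\alpha_t^Tz_i(l)=(1-i\eta)\cos\{2\pi(l-t_i-\frac14)/m\}$, and the $m$ cosines are distinct. So, from either end and at least up to rank $n/8$, the ordering visits the polygons $1,\dots,p$ cyclically. For $k\le n/8$, the set $A^{(+,i)}_\pi(k)$ lies in polygon $i$ within $k$ steps of $t_i$, and $A^{(-,i)}_\pi(k)$ lies there within $k$ steps of $t_i+m/2$. Consequently
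\[
\kappa_{(\pm,i)}\ge\bigl\{1+\operatorname{dist}\bigl(t_i-t_i',\tfrac m2\mathbb Z\bigr)\bigr\}/C.
\]
For $\gamma=p$, the left side of (\ref{energy}) is therefore at most $(CL)^p$, and Theorem \ref{th:lower} applies.

\medskip\noindent{\it Lower bound for $d=4p-1$.}
Write $\R^d$ as the sum of two coordinate subspaces of dimension $2p$ that share only their first basis vector $e_1$. Let $m$ be the largest even integer with $2pm\le n$. Put $p$ polygons in each subspace as before, translate the first family by $3e_1$ and the second by $-3e_1$, and put the remaining points near the origin.

Choose $t,u$ independently and uniformly, subject to $0\le t_1,u_1\le m/8$. The first coordinates of $\alpha_t$ and $\alpha_u$ are then at least $\frac12$. Let $\alpha$ be the vector with first coordinate $1$ whose projections on the two subspaces are positive multiples of $\alpha_t$ and $\alpha_u$. Then $\alpha^Tx\in[1,5]$ on the first family and $\alpha^Tx\in[-5,-1]$ on the second. So the top of the ordering is determined by $t$ and the bottom by $u$, and
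\[
\kappa_{(+,i)}\ge\{1+\operatorname{dist}(t_i-t_i',m\mathbb Z)\}/C,\qquad
\kappa_{(-,i)}\ge\{1+\operatorname{dist}(u_i-u_i',m\mathbb Z)\}/C.
\]
For $\gamma=2p=\lceil d/2\rceil$, the left side of (\ref{energy}) is at most $(CL)^{2p}$, and Theorem \ref{th:lower} applies again.

\medskip
If $d\equiv1\pmod4$, we use the design for dimension $d-1$.
\end{proof}

\section{Gaussian approximation when there are few clusters}
\label{sec:Gauss}
Let $(G_\pi)_{\pi\in\Pi}$ be a centered Gaussian vector with the covariance matrix of $(T(\pi))_{\pi\in\Pi}$. We write $d_W(X,Y)$ for the supremum of $|\E\phi(X)-\E\phi(Y)|$ over $1$-Lipschitz functions $\phi$. The next proof uses the interpolation method for maxima of Gaussian functionals of \cite{NPV} and \cite{Koike}.

\begin{lemma}
\label{lem:Gauss}
Suppose that $\Pi$ is covered by $N$ $D$-clusters and that $\ell=\log(NDL)\le L$. Then, with $\Gamma_0$ as in Theorem \ref{th:upper},
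\[
d_W\Bigl(T_n-H_n,\ \max_{\pi\in\Gamma_0}G_\pi\Bigr)\le CL^{1/4}\ell^{3/4}.
\]
The same bound holds with $\Pi$ in place of $\Gamma_0$.
\end{lemma}

\begin{proof}
Let $F=(T(\pi)-H_n)_{\pi\in\Gamma_0}$, and restrict $G$ to $\Gamma_0$. Let $\e'$ be an independent copy of $\e$, put $\e^t=t\e+\sqrt{1-t^2}\,\e'$, and define
\[
\tau_{\pi\pi'}=4\int_0^1\bigl\langle\theta_\pi(\e^t),\theta_{\pi'}(\e)\bigr\rangle\,dt.
\]
The Gaussian covariance identity gives $\E F_\pi g(F)=\sum_{\pi'}\E\,\tau_{\pi\pi'}\partial_{\pi'}g(F)$ for smooth Lipschitz $g$. For any two orderings it also gives
\begin{equation}
\label{cov}
\Cov\{T(\pi),T(\pi')\}=\E\tau_{\pi\pi'}.
\end{equation}
Differentiating $\E f(\sqrt sF+\sqrt{1-s}\,G)$ in $s$, we get, for $f$ with bounded first and second derivatives,
\begin{equation}
\label{interpolation}
|\E f(F)-\E f(G)|\le\frac12\sup_y\sum_{\pi,\pi'}|\partial_\pi\partial_{\pi'}f(y)|\cdot\E\max_{\pi,\pi'}|\tau_{\pi\pi'}-\E\tau_{\pi\pi'}|.
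\end{equation}
As a function of $(\e,\e')$, the inner product in $\tau_{\pi\pi'}$ has a gradient of length at most $\|\theta_\pi(\e^t)\|+\|\theta_{\pi'}(\e)\|$. For $q\ge2$, this bound has $L_q$-norm at most $C\sqrt{L+q}$. By the Maurey--Pisier inequality $\|g-\E g\|_q\le C\sqrt q\,\|\nabla g\|_q$, we find $\|\tau_{\pi\pi'}-\E\tau_{\pi\pi'}\|_q\le C\sqrt{q(L+q)}$. The choice $q=2+\log|\Gamma_0|\le C\ell$ shows that the last expectation in (\ref{interpolation}) is at most $C\sqrt{L\ell}$.

Put $\Delta=L^{1/4}\ell^{3/4}$. A $1$-Lipschitz function is within $\Delta$ of a smooth $1$-Lipschitz function $\phi$ with $|\phi''|\le C/\Delta$. The function $m(y)=(\Delta/\ell)\log\sum_\pi\exp\{\ell y_\pi/\Delta\}$ is within $C\Delta$ of $\max_\pi y_\pi$. For $f=\phi\circ m$, the supremum in (\ref{interpolation}) is at most $C\ell/\Delta$, so the right side is at most $C\Delta$. Together with Theorem \ref{th:upper}, this proves the first statement.

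By (\ref{cont2}), each $G_\pi$ differs from some $G_{\pi'}$, $\pi'\in\Gamma_0$, by a variable of variance at most $C/L$. Since $\log|\Pi|\le CL$, we get $\E(\max_\Pi G_\pi-\max_{\Gamma_0}G_\pi)\le C$.
\end{proof}

We bound the correlations by the {\it overlap}
\[
\omega(\pi,\pi')=\frac1L\sum_{j\ge0}2^{-j}\bigl|E_\pi(2^j)\cap E_{\pi'}(2^j)\bigr|.
\]

\begin{lemma}
\label{lem:cov}
We have $|\Cov\{T(\pi),T(\pi')\}|\le CL\sqrt{\omega(\pi,\pi')}$.
\end{lemma}

\begin{proof}
By (\ref{cov}) and Lemma \ref{lem:one}, the left side is at most $32\sum_i\{r_\pi(i)r_{\pi'}(i)\}^{-1/2}$. Now apply the Cauchy--Schwarz inequality, using
\[
\sum_i\frac1{\min\{r_\pi(i),r_{\pi'}(i)\}}\le4H_n,\qquad\sum_i\frac1{\max\{r_\pi(i),r_{\pi'}(i)\}}\le L\,\omega(\pi,\pi').\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:polylog}
Fix $\beta>0$ and $D\ge1$. Suppose that, for a sequence of designs, $\Pi$ is covered by $L^{\beta+o(1)}$ $D$-clusters and contains $L^{\beta+o(1)}$ orderings whose largest pairwise overlap tends to zero. Then
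\[
\frac{T_n-L}{\sqrt{L\log L}}\longrightarrow\sqrt{6\beta}\qquad\text{in probability.}
\]
Moreover, there is a set $\Gamma$, obtained by choosing at most $(\log L)^C$ orderings from each cluster, such that
\begin{equation}
\label{coarse}
d_W\Bigl(T_n-H_n,\ \max_{\pi\in\Gamma}G_\pi\Bigr)\le C\sqrt L\,(\log L)^{-3/2}.
\end{equation}
\end{theorem}

\begin{proof}
Obtain $\Gamma$ by applying Lemma \ref{lem:net} to each cluster, with $k_0=L$ and $\eta=(\log L)^{-32}$. By (\ref{cont2}) and H\"older's inequality, each $\pi\in\Gamma_0$ has a $\pi'\in\Gamma$ with
\[
\Var(G_\pi-G_{\pi'})\le C\bigl(\log L+L\eta^{1/8}\bigr)\le CL(\log L)^{-4}.
\]
Since $|\Gamma_0|\le L^C$, the expected maximum of these differences is at most $C\sqrt L(\log L)^{-3/2}$. By the end of the proof of Lemma \ref{lem:Gauss}, $\E(\max_\Pi G_\pi-\max_\Gamma G_\pi)$ has a bound of the same form. That lemma then gives (\ref{coarse}).

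We have $\E\max_\Gamma G_\pi\le\sigma_n\sqrt{2\log|\Gamma|}\le(1+o(1))\sqrt{6\beta L\log L}$. The orderings with small overlap have correlations $o(1)$ by Lemma \ref{lem:cov}. So the Sudakov--Fernique inequality, comparing with independent variables, gives $\E\max_\Pi G_\pi\ge(1-o(1))\sqrt{6\beta L\log L}$. Hence $\E T_n-L\sim\sqrt{6\beta L\log L}$, and (\ref{var_Tn}) completes the proof.
\end{proof}

\section{Limit theorems for random covariates}
\label{sec:random}
Let $X_1,\dots,X_n$ be a sample from a distribution $\mu$ with a density. Let $\mathcal E_\alpha(t)$ be the union of the closed half-spaces with normal $\alpha$ or $-\alpha$ and mass at most $t$. We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}. They imply that, with probability tending to one,
\begin{equation}
\label{VC}
\tfrac12n\mu(B)-CL\le|\{i:X_i\in B\}|\le2n\mu(B)+CL
\end{equation}
for all intersections $B$ of two half-spaces. By Bernstein's inequality, we can add any given family of $n^{O(1)}$ sets. We condition on designs that satisfy (\ref{VC}).

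If $\alpha$ induces $\pi$, then (\ref{VC}) shows that
\begin{equation}
\label{depth}
i\in E_\pi(k)\quad\Longrightarrow\quad X_i\in\mathcal E_\alpha(t_k),\qquad t_k=C(k+L)/n.
\end{equation}
This has two consequences. First, suppose that the sphere is covered by $N=n^{O(1)}$ nonrandom sets $S$, each satisfying
\begin{equation}
\label{pop_cluster}
\mu\Bigl(\bigcup_{\alpha\in S}\mathcal E_\alpha(t)\Bigr)\le Dt,\qquad\frac1n\le t\le\frac12.
\end{equation}
Then $\Pi$ is covered by $N$ $CD$-clusters. Second, put $O(t;\alpha,\alpha')=\mu\{\mathcal E_\alpha(t)\cap\mathcal E_{\alpha'}(t)\}/t$, which is at most $2$. If $\alpha,\alpha'$ induce $\pi,\pi'$, then
\begin{equation}
\label{pop_overlap}
\omega(\pi,\pi')\le\frac CL\Bigl\{\log L+\s_{j:\,L\le2^j\le n}O(t_{2^j};\alpha,\alpha')\Bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:criterion}]
Let $w(t)$ be the mass of $\bigcup_\alpha\mathcal E_\alpha(t)$, where $\alpha$ runs over the whole sphere. This set is the wet part of \cite{BL,BFGHR}, and the first moment bound that follows is taken from those papers. Let $V'$ count the sample points that lie in the wet part for $t=1/n$ and are vertices of the hull, and put $m=nw(1/n)$. A point of that wet part lies in a half-space of mass at most $1/n$. It is a vertex if no other sample point falls there. So $\E V'\ge m/e$, and clearly $\E V'^2\le m^2+m$. If $m\ge1$, the Paley--Zygmund inequality gives $\P\{V_n\ge m/(2e)\}\ge1/(8e^2)$.

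Suppose that $\log V_n/L\to0$ in probability. Then $nw(1/n)\le n^{o(1)}$, so for each $\eta>0$ we have $w(t)\le C_\eta t^{1-\eta}$ for $t\le1$. Thus (\ref{pop_cluster}) holds for the whole sphere with $D=n^{o(1)}$. By (\ref{upper}) and (\ref{var_Tn}), $T_n\le(1+o_p(1))L$. The reverse inequality follows from Lemma \ref{lem:one}.

Conversely, fix $\eta\in(0,1)$ and a design with $V_n\ge n^\eta$. Define $y$ by $V_n\P\{\e_1>y\}=1$, so that $y^2\ge(2\eta-o(1))L$. For each vertex $v$, choose an ordering $\pi_v$ with $v$ at the top. Let $B_v$ be the event that the isotonic regression of the other $n-1$ errors, in this order, has squared length less than $(1-\eta/2)L$ or a coordinate greater than $y$. This event is independent of $\e_v$, and by Lemma \ref{lem:one} its probability is $o(1)$, uniformly in $v$. So the probability that $\e_v>y$ and $B_v$ both occur for some $v$ is $o(1)$.

With probability at least $1-e^{-1}$, some vertex has $\e_v>y$. If $B_v$ fails for it, then $\theta_{\pi_v}$ consists of $\e_v$ and the regression of the other errors. In that case $T_n\ge y^2+(1-\eta/2)L\ge(1+\eta)L$. Hence $T_n/L\to1$ in probability implies $\P\{V_n\ge n^\eta\}\to0$.
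\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}(i)]
Put $\gamma=(d-1)/(d+1)$. Let $z(\alpha)$ be the boundary point with outer normal $\alpha$, and let $K(\alpha,h)=\{x\in K:\alpha^T(z(\alpha)-x)\le h\}$. By the curvature assumption, $z$ is bi-Lipschitz. For $0<h\le C$, the cap $K(\alpha,h)$ lies within distance $C\sqrt h$ of $z(\alpha)$, and its mass is of exact order $h^{(d+1)/2}$.

If $\|\alpha-\alpha'\|\le\sqrt h$ and $x\in K(\alpha',h)$, then
\[
\alpha^T(z(\alpha)-x)=\alpha'^T(z(\alpha)-x)+(\alpha-\alpha')^T(z(\alpha)-x)\le Ch.
\]
So sets of directions of diameter $n^{-1/(d+1)}$ satisfy (\ref{pop_cluster}) with $D=C$. The sphere is covered by $Cn^\gamma$ such sets, and (\ref{upper}) bounds the conditional mean of $T_n$ by $c(\gamma)L+C\log L$.

For the lower bound take $p=1$, and let $\nu$ be induced by the uniform distribution on the sphere. Let $\kappa$ be the smaller of the two numbers $\kappa_s$. If $\kappa\le k$, then $\mathcal E_\alpha(t_k)$ and $\mathcal E_{\alpha'}(t_k)$ meet in $K$ by (\ref{depth}). So $\alpha'$ is within $Ct_k^{1/(d+1)}$ of $\alpha$ or $-\alpha$, which has probability at most $C(kL/n)^\gamma$. Summing over dyadic $k$, we see that the left side of (\ref{energy}) is at most $CL^{1+\gamma}$. Theorem \ref{th:lower} and (\ref{var_Tn}) complete the proof. The trigonometric expression follows from $I(8\cos^3\phi)=1+\cos3\phi$.
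\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}(ii)]
Let the polytope be $K=-K$. We verify the conditions of Theorem \ref{th:polylog} with $\beta=d-1$.

Write $K=\{x:f_i(x)\ge0\text{ for all }i\}$, with one affine function $f_i$ for each facet. By the theorems of Farkas and Carath\'eodory, a positive multiple of $\max_{z\in K}\alpha^Tz-\alpha^Tx$ has the form $f_\alpha(x)=\sum_{i\in B}\lambda_if_i(x)$, with $|B|\le d$, $\lambda_i\ge0$ and $\max_i\lambda_i=1$. Round each $\max(\lambda_i,n^{-2})$ upwards to a power of $2$, and call the resulting combination $\bar f$. There are at most $CL^{d-1}$ possible functions $\bar f$, and $f_\alpha\le\bar f\le2f_\alpha+Cn^{-2}$ on $K$.

A cap $\{f_\alpha\le h\}$ of mass $t\ge1/n$ has $h\ge1/(Cn)$. So, within $K$,
\[
\{f_\alpha\le h\}\subset\{\bar f\le3h\}\subset\{f_\alpha\le3h\}.
\]
By convexity, the last set has mass at most $Ct$. The sublevel sets of $\bar f$ are nested, so the union of the caps of mass $t$ with a given $\bar f$ also has mass at most $Ct$. The same argument applies to the opposite caps, with $\bar f(-x)$. This proves (\ref{pop_cluster}) with $D=C$ and $N\le CL^{d-1}$.

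Next take faces $F_0\subset\dots\subset F_d=K$ with $\dim F_j=j$, and points $z_j$ in their relative interiors. For $1\le j\le d$, let $g_j$ be an affine function that is zero on $F_{j-1}$ and positive on the rest of $K$. For $x=z_0+\sum_iy_i(z_i-z_0)$ we have $g_j(x)=\sum_{i\ge j}y_ig_j(z_i)$, so the $g_j$ form a system of affine coordinates. Let $1=\lambda_1\le\dots\le\lambda_d$ and $h\le1$. Then
\[
\bigl\{0\le y_j\le h/(C\lambda_j)\ \forall j\bigr\}\subset\Bigl\{x\in K:\sum_j\lambda_jg_j(x)\le h\Bigr\}\subset\bigl\{0\le g_j\le h/\lambda_j\ \forall j\bigr\}.
\]
Thus this cap has mass of exact order $\prod_ju_j$, where $u_j=h/\lambda_j$.

Use the normals of these caps as directions, with all $\lambda_j$ integer powers of $L$ not exceeding $e^{L/\log L}$. There are $L^{d-1+o(1)}$ of them. For mass $t\le e^{-dL/\log L}$ we have $h=o(1)$ uniformly. So the caps lie near $z_0$ and are disjoint from the opposite caps, which lie near $-z_0$. For two different directions, some $j$ has $|\log(u_j/u_j')-\log(u_1/u_1')|\ge\log L$. The intersection of the two caps therefore has mass at most
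\[
C\prod_j\min(u_j,u_j')\le Ct\exp\Bigl\{-\frac12\sum_j|\log(u_j/u_j')|\Bigr\}\le Ct/\sqrt L,
\]
and likewise for the opposite caps. Only $O(L/\log L)$ terms in (\ref{pop_overlap}) have larger $t$. So the overlaps are at most $C/\log L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}(iii)]
An invertible affine map does not change $\Pi$, so we let $\mu$ be standard normal. We verify the conditions of Theorem \ref{th:polylog} with $\beta=(d-1)/2$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. For $1/n\le t\le\frac12$ we have $\mathcal E_\alpha(t)=\{|\alpha^Tx|\ge r\}$, where $\bar\Phi(r)=t$ and $0\le r\le\sqrt{2L}$.

Cover the sphere by balls of radius $L^{-1/2}$ around the points of a maximal $L^{-1/2}$-separated set. If $\alpha$ is in the ball around $\alpha_0$, then $|\alpha^Tx|\le|\alpha_0^Tx|+L^{-1/2}\|x^\perp\|$, where $x^\perp$ is the component of $x$ orthogonal to $\alpha_0$. We have $\bar\Phi(r-y)\le\bar\Phi(r)e^{(r+1)y}$ for $y\ge0$. So the mass in (\ref{pop_cluster}) is at most
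\[
2t\,\E\exp\bigl\{(r+1)L^{-1/2}\|X_1^\perp\|\bigr\}\le Ct.
\]

Now let the lines through $\alpha$ and $\alpha'$ make an angle $\phi\in(0,\pi/2]$. On $\mathcal E_\alpha(t)\cap\mathcal E_{\alpha'}(t)$, one of $|(\alpha\pm\alpha')^Tx|$ is at least $2r$. Since $\bar\Phi(r)e^{r^2/2}$ is decreasing,
\[
O(t;\alpha,\alpha')\le\frac{4\bar\Phi(r/\cos(\phi/2))}{\bar\Phi(r)}\le4e^{-r^2\phi^2/8}\le Ct^{\phi^2/8}.
\]
By (\ref{pop_overlap}),
\begin{equation}
\label{normal_overlap}
\omega(\pi,\pi')\le C\bigl(\log L+\phi^{-2}\bigr)/L.
\end{equation}
There are $L^{(d-1)/2+o(1)}$ lines with mutual angles at least $L^{-1/2}\log L$, which gives the second condition.
\end{proof}

The estimates (\ref{coarse}) and (\ref{normal_overlap}) are precise enough to give the limit law.

\begin{proof}[Proof of Theorem \ref{th:Gumbel}]
We keep the setting of the preceding proof. Let $\Gamma$ be as in Theorem \ref{th:polylog}, and put $a=\sqrt{(d-1)\log L}$ and $M=\max_\Gamma G_\pi/\sigma_n$. That theorem gives $M/a\to1$ in probability, so the $e^{-1}$-quantile $u$ of $M$ satisfies $u\sim a$. By (\ref{coarse}), $a\,d_W((T_n-H_n)/\sigma_n,M)\to0$. It is therefore enough to prove that
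\begin{equation}
\label{Gumbel_M}
\P\{M\le u+y/a\}\longrightarrow\exp\{-e^{-y}\},
\end{equation}
since this also gives $q_n=H_n+\sigma_nu+o(\sigma_n/a)$.

Fix $0<\eta<1/40$. Represent each $\pi\in\Gamma$ by the matrix $\alpha\alpha^T\in\R^{d\times d}$, where $\alpha$ induces $\pi$ and lies in the ball of its cluster. Distances between these matrices are comparable to angles between lines. Take a randomly shifted cubic grid of mesh $L^{2\eta-1/2}$ in $\R^{d\times d}$, and delete the orderings within distance $L^{\eta-1/2}$ of its walls. Each ordering is deleted with probability at most $CL^{-\eta}$. So we can fix a shift for which the deletion changes $M$ with probability at most $CL^{-\eta}$.

The remaining orderings fall into cells with at most $L^{2\eta(d-1)+o(1)}$ elements each. By Lemma \ref{lem:cov} and (\ref{normal_overlap}), correlations between different cells are at most $\rho=CL^{-\eta}$ in absolute value. Let $F_l$ be the distribution function of the maximum of $G_\pi/\sigma_n$ over the $l$th nonempty cell. By the normal comparison lemma \cite[Theorem 4.2.1]{LLR}, making the cells independent changes the probability that all their maxima are at most $v$ by no more than
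\[
C|\Gamma|^2\rho\exp\{-v^2/(1+\rho)\}.
\]
For $v\sim a$, this is at most $L^{-\eta+o(1)}$. Hence
\begin{equation}
\label{product}
\P\{M\le v\}=e^{-R(v)}+o(1),\qquad R(v)=-\sum_l\log F_l(v),\qquad v\sim a.
\end{equation}

Let $z_l=\Phi^{-1}\circ F_l$. By Ehrhard's inequality \cite{Ehrhard}, $z_l$ is concave. Its slope is at least $1$ by the Gaussian isoperimetric inequality, and $z_l(v)\le v$ because $F_l\le\Phi$. It vanishes at the median $m_l$ of $F_l$, and the bound on the size of a cell gives $0\le m_l\le3\sqrt\eta\,a$. So for almost every $v>m_l$,
\[
v-m_l\le z_l(v)\le v,\qquad1\le z_l'(v)\le\frac v{v-m_l}\,.
\]
As $z\to\infty$, the logarithmic derivative of $-\log\Phi(z)$ is asymptotic to $-z$. Thus, for large $n$, that of $-\log F_l(v)$ is $-a\{1+O(\sqrt\eta)\}$ between $u$ and $u+y/a$, uniformly in $l$. Integrating, and summing over $l$, we get
\[
R(u+y/a)=R(u)\exp\bigl\{-y+O(|y|\sqrt\eta)\bigr\}.
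\]
By (\ref{product}) and the definition of $u$, $R(u)\to1$. Letting $n\to\infty$ and then $\eta\downarrow0$ proves (\ref{Gumbel_M}).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We studied the regression version of the statistic of \cite{GP} and \cite{G19} when the ordering is chosen by least squares among all linear projections. Sparre Andersen's generating function supplies the function $c$, and the extreme points of the design supply its argument. For normal errors and fixed dimension, this gave a bound for all designs, a necessary and sufficient condition for the leading term $\log n$ to persist, the size of the excess in three classes of covariate distributions, and a Gumbel limit for normal covariates.

Three questions are left open. For $d\equiv1\pmod4$ we have only placed the worst constant between $c(\lfloor d/2\rfloor)$ and $c(\lceil d/2\rceil)$. We have not found limit laws in cases (i) and (ii) of Theorem \ref{th:three}. Finally, we have no explicit formula for $q_n$ that is accurate on the scale of Theorem \ref{th:Gumbel}.

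\end{document}
```

Typographical correction: in the display labelled `pop_overlap` in Section 7, `\s_{...}` should read `\sum_{...}`.
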